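# POSTERIOR BOUNDS OVER ALL SYMMETRIC UNIMODAL LIKELIHOODS: A $\sqrt{2\log\log n}$ LAW FOR NORMAL SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Shyamalkumar (1996) bounds posterior quantities over a class of likelihoods by replacing i.i.d. mixing variables with $N$-exchangeable ones. We study how far these bounds can be improved for the class of all symmetric unimodal location models. Take $n$ standard normal observations and a fixed prior with a bounded, continuous, positive density and finite variance. We prove that the supremum of the posterior mean over the class is $\tau_n+O_P(1/\tau_n)$, where
$$\tau_n=\sqrt{2\log\log n-4\log\log\log n}.$$
Every exchangeable bound has the same expansion. Thus every valid bound diverges, and none improves on the first exchangeable bound by more than $O_P(1/\tau_n)$. For this class we also show that the exchangeable bounds do not depend on $N$, that they are exact for two observations, and that for three observations they can miss an upper probability by nearly one.

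KEY WORDS: Sensitivity, Symmetric unimodal, Finite exchangeability, Pareto dominance.

## 1 Introduction

A study of robustness with respect to the likelihood reports the range of a posterior quantity over a class of sampling models. Lavine (1991) did this for nonparametric neighborhoods, and found trivial ranges unless the densities were bounded away from $0$ and $\infty$. Shyamalkumar (1996) proposed classes in which one unknown shape serves for all parameter values, such as the symmetric unimodal location models. A posterior expectation is then a ratio of two expectations under an i.i.d. law. He bounded the ratio by passing to $N$-exchangeable laws. Using Diaconis & Freedman (1980), he proved that the bounds converge when the integrands are bounded and the one in the denominator is bounded away from zero. His first example uses all symmetric unimodal location models and two observations. It falls outside that theorem, yet the bound turns out to be exact.

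We ask how much room for improvement there is in this class. For a large normal sample and a regular proper prior, we find a sharp boundary. The posterior can be concentrated on any interval of length $2/\log n$ on which the data density exceeds a large multiple of $(\log\log n)^2/\log n$. No model in the class, and no exchangeable relaxation, gives appreciable probability to the region where the density is below a small multiple of the same quantity. Treating the mixing variables as merely independent lets the posterior mean reach the sample maximum, about $\sqrt{2\log n}$. Exchangeability reduces this to about $\sqrt{2\log\log n}$, and that is already the true value.

Bellec & Fritz (2024) also use exchangeable bounds for extrema over i.i.d. laws, and Zaytsev & Bellec (2026) strengthen them by semidefinite constraints. Our lower bound concerns the true supremum, so it limits all such refinements. Large sample robustness to the prior or the loss is studied by Sivaganesan (1996) and Abraham & Cadre (2004). The closest negative results known to us are those of Freedman & Diaconis (1982) and Diaconis & Freedman (1986), on inconsistent estimates of location, and of Owhadi, Scovel & Sullivan (2015), on brittleness under moment constraints and metric perturbations. They do not locate the posterior range over a shape constrained location family. Our problem also differs from adaptive estimation (Compton & Valiant (2025), Wang & Gao (2026)), where one procedure is sought rather than the extremes of all of them.

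The proofs compare small clusters of observations. A cluster that is tight on about $\log\log n$ scales at once can attract the whole posterior, even far from the centre of the sample. Beyond the boundary, every cluster is outdone by many clusters near the centre. The ordering of points by sorted distances that we use is the symmetric dominance of location theory; see Ogryczak (1999). The volume computation in Lemma 3.1 resembles the classical count of Pareto maxima by Barndorff-Nielsen & Sobel (1966).

We have not optimized the constants, and the limit theorems are not meant as approximations at moderate $n$. They do not cover the $\epsilon$-contamination class of Shyamalkumar's second example.

## 2 Notations

Let $Y_1,\dots,Y_n$ be the observations and $\pi$ a proper prior with a Lebesgue density. For a Borel function $\ell\ge0$ with $0<\int\ell\,d\pi<\infty$, we write $\Pi_\ell$ and $E_\ell$ for probability and expectation under the posterior proportional to $\ell\,d\pi$. Only such $\ell$ enter the suprema below.

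Let $U_\alpha$ be the uniform density on $[-\alpha,\alpha]$. The symmetric unimodal densities are the mixtures $f=\int U_\alpha\,dM(\alpha)$. For such $f$, and for $\alpha\in(0,\infty)^N$ with $N\ge n$, put
$$\ell_f(\theta)=\prod_{i=1}^n f(Y_i-\theta),\qquad \ell_\alpha(\theta)=\sum_\sigma\prod_{i=1}^nU_{\alpha_{\sigma(i)}}(Y_i-\theta),$$
where $\sigma$ runs over the injections of $\{1,\dots,n\}$ into $\{1,\dots,N\}$. For a $\pi$-integrable $g$, the true upper bound and the $N$-exchangeable bound are
$$\overline E(g)=\sup_fE_{\ell_f}(g),\qquad \overline E_N(g)=\sup_{\alpha\in(0,\infty)^N}E_{\ell_\alpha}(g).$$
The independent bound $\overline E_{\rm ind}(g)$ is the supremum over the likelihoods $\prod_iU_{\alpha_i}(Y_i-\theta)$. Up to constants, each family of likelihoods in the following chain consists of mixtures of the next, so
$$\overline E(g)\le\overline E_N(g)\le\overline E_n(g)\le\overline E_{\rm ind}(g).$$

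Let $d_1(\theta)\le\dots\le d_n(\theta)$ be the ordered distances $|Y_i-\theta|$. We say that $\theta'$ *dominates* $\theta$ if $d_j(\theta')\le d_j(\theta)$ for all $j$. We call $\ell$ *monotone* if $\ell(\theta')\ge\ell(\theta)$ whenever $\theta'$ dominates $\theta$. Both $\ell_f$ and $\ell_\alpha$ are monotone, being symmetric and nonincreasing in the distances.

The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $|G|$ is the Lebesgue measure of $G$. We set
$$L=\log n,\qquad\Lambda=\log L,\qquad\eta_n=\Lambda^2/L,\qquad C=8e^{13},\qquad\beta=800,$$
so that $\tau_n^2=2\log(1/\eta_n)$. In the proofs of Section 3, $n$ is taken sufficiently large. "With high probability" means on an event whose probability tends to one.

## 3 Main Result

We need three lemmas. The first supplies the clusters for the lower bound.

Put $k=\lceil\Lambda\rceil$ and $r_*=n^{-1}e^{-L/(2k)}$, and let $J$ be an open interval of length $1/L$. A set of $k+1$ observations $z<z+r_1<\dots<z+r_k$ is a *cluster in $J$* if $z$ lies in the middle third of $J$ and the numbers $x_j=-\log(nr_j)$ satisfy
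$$\min_jx_j\ge\frac L{2k},\qquad L+6k\le\sum_jx_j\le L+6k+1.\tag{1}$$
In particular $r_k\le r_*$. With a cluster we associate the nonincreasing function $u$ that equals $x_1$ on $[0,r_1]$, $x_j$ on $(r_{j-1},r_j]$ for $2\le j\le k$, and $0$ beyond $r_k$. The *score* of $Y_i$ is
$$S_i=\sum_{l\ne i}u(|Y_l-Y_i|).$$
The observation $z$ has score at least $L+6k$. The cluster is *unbeaten* if $S_i<L+6k$ whenever $|Y_i-z|>2r_*$.

**Lemma 3.1** *Let the $Y_i$ be i.i.d. with density $p\le1/2$, and let $p\ge C\eta_n$ on $J$. For $n$ larger than an absolute constant, there is an unbeaten cluster in $J$ with probability at least $1-10L^{-3}$.*

PROOF. Let $V$ be the number of clusters and put $\rho=C\eta_n$. The region (1) in $\mathbb R^k$ has volume at least $(L/2)^{k-1}/(k-1)!$, and on it $dr\ge n^{-k-1}e^{-6k-1}dx$. Also $(k+1)\binom n{k+1}\ge n^{k+1}/(2\,k!)$. Hence
$$EV\ge\frac1{2\,k!}\cdot\frac{\rho^{k+1}}{3L}\cdot e^{-6k-1}\,\frac{(L/2)^{k-1}}{(k-1)!}\ge\frac{\rho^2e^{-6k}}{6eL}\Big(\frac{\rho L}{2k^2}\Big)^{k-1}.$$
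Since $\rho\ge1/L\ge e^{-k}$ and $k\le2\Lambda$, we obtain
$$EV\ge\frac{e^{-9k}}{6e}(C/8)^{k-1}\ge e^{3k}\ge L^3.$$

Condition on the observations with indices in a set $I$, and suppose that they form a cluster. Any other cluster meeting it lies in $[z-r_*,z+2r_*]$. The conditional expected number of these is at most
$$2^{k+1}\sum_{s\ge1}(3nr_*/2)^s\le1,$$
where $s$ counts the indices outside $I$. Disjoint index sets give independent events. Thus $\operatorname{Var}V\le2EV$, and $P(V\le EV/2)\le8L^{-3}$.

Under the same conditioning, suppose that $S_i\ge L+6k$ and $|Y_i-z|>2r_*$. No member of the cluster contributes to $S_i$. Any $3k$ nonzero terms of $S_i$ add up to at least $3L/2\ge L+6k$. So there are nonnegative integers $m_1,\dots,m_k$ with
$$\sum_jm_j\le3k,\qquad\sum_jm_jx_j\ge L+6k,$$
and disjoint groups of $m_j$ observations, with indices outside $I\cup\{i\}$, such that the $j$th group lies within $r_j$ of $Y_i$. For given $i$ and $m$ this has probability at most $\prod_j(nr_j)^{m_j}\le e^{-6k}/n$. There are $\binom{4k}k\le16^k$ choices of $m$. The conditional probability that the cluster is beaten is therefore at most $16^ke^{-6k}\le L^{-3}$.

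The number $V'$ of beaten clusters thus has mean at most $L^{-3}EV$, and $P(V'\ge EV/2)\le2L^{-3}$. Outside the two exceptional events, $V>V'$. □

The next two lemmas serve the upper bound. In both, the $Y_i$ are i.i.d. standard normal.

**Lemma 3.2** *Let $t_n\to\infty$. With high probability, every $\theta$ with $|\theta|\ge t_n$ satisfies*

*(i) $d_j(\theta)\ge\beta j/n$ for $n^{2/3}\le j\le n/\beta$;*

*(ii) $d_j(\theta)\ge d_j(\theta')$ for $j>n/\beta$ and all $|\theta'|\le2$.*

PROOF. If (i) fails, some interval has empirical mass at least $j/n\ge n^{-1/3}$ and normal mass at most $2\beta\varphi(t_n-1)j/n=o(j/n)$. With high probability this is impossible, since the empirical distribution function is uniformly within $O_P(n^{-1/2})$ of the true one.

For (ii), by symmetry take $\theta\ge t_n$. Put $l=n+1-j$. Let $R_l$ and $R'_l$ be the $l$th largest of the $|Y_i|$ and of the $-Y_i$, respectively. Then $d_j(\theta')\le2+R_l$ and $d_j(\theta)\ge t_n+R'_l$. It suffices to show that $R_l-R'_l$ is bounded above in probability, uniformly over $l\le n+1-n/\beta$.

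Both $2\bar\Phi(R_l)$ and $\bar\Phi(R'_l)$, as $l$ varies, are uniform order statistics. Write them as ratios of partial sums of exponentials and apply the strong law. This shows that for each $\epsilon>0$ there is $D\ge1$ such that, with probability at least $1-\epsilon$, both lie in $[l/(Dn),Dl/n]$ for all $l$.

For $l\le n/(2D)$ we then have $0\le R'_l\le R_l$ and $\bar\Phi(R'_l)\le2D^2\bar\Phi(R_l)$. Since $\bar\Phi(x+h)\le e^{-h^2/2}\bar\Phi(x)$ for $x,h\ge0$, it follows that $(R_l-R'_l)^2\le2\log(2D^2)$. For the remaining $l$, both variables lie between sample quantiles of fixed orders in $(0,1)$, which are bounded in probability. □

**Lemma 3.3** *On an extension of the probability space there are a random set $G\subset[-1,1]$ and a Poisson process $\mathcal P$ of intensity $n/50$ on $[-2,2]$ with the following properties. The set $G$, the process $\mathcal P$ and the observations outside $[-2,2]$ are independent. With high probability, all points of $\mathcal P$ are observations, $|G|\ge1$, and*
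$$d_j(z)\le\frac{\beta j}{2n}\qquad\text{for all }z\in G,\ j\le n/\beta.\tag{2}$$

PROOF. Since $\varphi\ge1/20$ on $[-2,2]$, we can generate each observation, with probability $1/5$, as the next term of an independent i.i.d. uniform sequence on $[-2,2]$, and otherwise from a residual law. Let $K_1,K_2$ be Poisson variables of mean $4n/50$, independent of each other and of everything else. The first $K_1$ terms of the uniform sequence and the next $K_2$ form independent Poisson processes $\mathcal P'$ and $\mathcal P$. They are independent of the observations outside $[-2,2]$. As $8/50<1/5$, both consist of observations with high probability.

Divide the line into cells of length $200/n$. Each cell inside $[-2,2]$ is empty of $\mathcal P'$ with probability $e^{-4}<1/50$, independently of the others. So with high probability the empty cells there have total length at most $0.08$.

Call a cell inside $[-1,1]$ bad if, for some $j\le n/\beta$, more than half of the $2j$ consecutive cells beginning with it are empty. Working from left to right, cover the bad cells by disjoint runs of this kind. Their total length is then at most $0.16$. Let $G$ be the union of the other cells inside $[-1,1]$. Then $|G|\ge1$, and each $z\in G$ has at least $j$ points of $\mathcal P'$ within distance $400j/n$. □

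We can now prove the two bounds. The lower bound needs no normality.

**Theorem 3.1** *Let the $Y_i$ be i.i.d. with density $p\le1/2$, and let $n$ exceed an absolute constant. With probability at least $1-10/L$, the following holds for every interval $A$ of length $2/L$ on which $p\ge C\eta_n$ and the prior density is positive. There are symmetric unimodal densities $f_t$, each a mixture of $\lceil\Lambda\rceil+2$ uniforms, such that $d\Pi_{\ell_{f_t}}/d\pi\to0$ uniformly outside $A$ as $t\to\infty$. In particular $\overline E(1_A)=1$.*

PROOF. Each such $A$ contains an interval $J=(l/L,(l+1)/L)$ with $l\in\mathbb Z$. At most $L^2$ of these intervals have $p\ge C\eta_n$ throughout. By Lemma 3.1, with probability at least $1-10/L$ each of them holds an unbeaten cluster. Fix $J\subset A$ and such a cluster.

Choose $0<\delta<r_*$ smaller than half of every distance between observations. Since $u$ is a left continuous step function, we may also require $u(d-2\delta)=u(d)$ for every such distance $d$. Take $H>nx_1$ and define
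$$v(d)=u\big((d-\delta)_+\big)+H\,1(d\le\delta),\qquad S(\theta)=\sum_lv(|Y_l-\theta|).$$
If $|\theta-Y_i|\le\delta$, then $S(\theta)=H+x_1+S_i$. If $\theta$ is farther than $\delta$ from every observation, then $S(\theta)\le nx_1<H$.

Thus $S$ equals a constant $s_0\ge H+x_1+L+6k$ on $[z-\delta,z+\delta]$. Because the cluster is unbeaten, $S<s_0$ outside $J$. As $S$ takes finitely many values, $S\le s_0-\gamma$ outside $J$ for some $\gamma>0$.

Choose $R>1$ larger than every distance from $J$'s points to the observations, and let
$$f_t(x)\propto e^{tv(|x|)}\,1(|x|\le R).$$
This is a mixture of $k+2$ centred uniforms. Up to a constant factor, $\ell_{f_t}\le e^{tS}$, with equality on $J$. So outside $J$,
$$\frac{d\Pi_{\ell_{f_t}}}{d\pi}\le\frac{e^{-t\gamma}}{\pi([z-\delta,z+\delta])}.\qquad\square$$

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Let the $Y_i$ be i.i.d. standard normal, and define $t_n>0$ by $\varphi(t_n)=c\eta_n$. Let $\pi$ have finite variance and a bounded density that is bounded away from zero on $[-2,2]$. Then there are constants $\epsilon_n\to0$ such that, with high probability, every monotone $\ell$ satisfies*
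$$\Pi_\ell(|\theta|\ge t_n)\le\epsilon_n,\qquad E_\ell(|\theta|-t_n)_+\le\epsilon_n/t_n.$$

PROOF. Put $b=e^{-8}/400$, $c=b/3072$ and $\rho=c\eta_n$. In this proof $k$ is a variable, and $w_k=\beta k/n$. The pathwise statements below are made on the events of Lemmas 3.2 and 3.3.

*Step 1: types.* For $|\theta|\ge t_n$, let $k(\theta)$ be the largest $j\le n/\beta$ with $d_j(\theta)<w_j$, or $0$ if there is none. By Lemma 3.2(i), $k(\theta)<n^{2/3}$.

Suppose $k=k(\theta)\ge1$. Let $Z_1,\dots,Z_k$ be the observations nearest to $\theta$, in order, with ties broken by index. Then
$$|Z_j-Z_1|\le2d_j(\theta)<2w_k.\tag{3}$$
The *type* of $\theta$ is $m=(m_0,m_1,\dots)$, where $m_a$ counts the $j\ge2$ with $|Z_j-Z_1|\in(2^{-a}w_k,2^{1-a}w_k]$. A type determines $k=1+\sum_am_a$, and we consider only types with $k<n^{2/3}$. Put
$$\|m\|=\sum_aa\,m_a,\qquad\omega(m)=\prod_a\frac{(\beta k2^{-a})^{m_a}}{m_a!}.$$

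*Step 2: counts in the tails.* Let $T(m)$ be the number of observations $Y_i$ with $|Y_i|\ge t_n-w_k$ that have, for every $a$, at least $m_a$ other observations at distances in $(2^{-a}w_k,2^{1-a}w_k]$. Only points with $|x|\ge t_n-3w_k$ are involved. There $\varphi\le2\rho$, and that region has probability at most $4\rho$. Counting choices of indices gives
$$ET(m)\le n(4\rho)^k\omega(m).\tag{4}$$
By the multinomial theorem, the types with a given $k$ satisfy
$$\sum_m2^{\|m\|/2}\omega(m)\le\frac{(4\beta k)^{k-1}}{(k-1)!}\le(4e\beta)^k.$$
Since $2^{-3L/2}\le1/n$, it follows that
$$\sum_{\|m\|>3L}ET(m)\le\sum_{k\ge1}(16e\beta\rho)^k\to0.$$
So with high probability $T(m)=0$ whenever $\|m\|>3L$.

*Step 3: counts in the centre.* For each $k$, divide the line into windows of length $w_k/2$ and retain those that meet $G$. They lie in $[-2,2]$, and their number $J_k$ is at least $2/w_k$ when $|G|\ge1$. Say that a retained window *copies* $m$ if:

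- it contains exactly $k$ points of $\mathcal P$;
- the leftmost of them, $Z'$, is in the first quarter of the window;
- for each $a$, exactly $m_a$ of them lie in $(Z'+2^{-a-3}w_k,\ Z'+2^{-a-2}w_k]$.

Given $G$, the windows copy $m$ independently, each with probability
$$q=e^{-8k}\,\frac{nw_k}{400}\prod_a\frac{(\beta k2^{-a}/400)^{m_a}}{m_a!}=nw_k\,b^k\omega(m).$$
Let $B(m)$ be the number that do so. It is conditionally binomial, so
$$E\Big[\frac1{B(m)+1}\,\Big|\,G\Big]\le\frac1{J_kq}.$$
The variable $T(m)$ is independent of $(G,\mathcal P)$. With $\xi=4\rho/b$, (4) therefore gives
$$E\Big[1(|G|\ge1)\,\frac{T(m)}{B(m)+1}\Big]\le\xi^k.$$

We sum over types by the usual generating function bound for partitions. With $s=\Lambda/(24L)$,
$$\sum_{\|m\|\le3L}\xi^k\le\xi e^{3Ls}\prod_{a\ge0}(1-\xi e^{-sa})^{-1}\le\xi\exp(3Ls+4\xi/s)=\xi L^{1/4}.$$
The right side is $O(\Lambda^2L^{-3/4})$. By Markov's inequality and Step 2, with high probability $\sum_mT(m)/(B(m)+1)\le L^{-2/3}$. This sum is less than one, so $T(m)\ge1$ forces $B(m)\ge1$. Consequently
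$$\sum_{m:\,T(m)\ge1}\frac{T(m)}{B(m)}\le2L^{-2/3}.\tag{5}$$

*Step 4: domination.* Let $\theta$ have type $m$, and take any window that copies $m$. The point $\theta'=Z'+d_1(\theta)/8$ lies in that window. We claim that it dominates $\theta$.

Match $Z'$ with $Z_1$; clearly $|Z'-\theta'|\le d_1(\theta)$. Match each other $Z_j$ with a distinct point $Z'_j$ of the window having the same index $a$. By (3),
$$|Z'_j-\theta'|\le2^{-a-2}w_k+\tfrac18d_1(\theta)\le\tfrac14|Z_j-Z_1|+\tfrac18d_j(\theta)\le d_j(\theta).$$
So $d_j(\theta')\le d_j(\theta)$ for $j\le k$.

For $k<j\le n/\beta$, note that $\theta'$ is within $w_k/2$ of a point of $G$. By (2) and the definition of $k(\theta)$,
$$d_j(\theta')\le w_j/2+w_k/2\le w_j\le d_j(\theta).$$
Lemma 3.2(ii) handles $j>n/\beta$, and the claim follows. If instead $k(\theta)=0$, then (2) and Lemma 3.2(ii) show that every point of $G$ dominates $\theta$.

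*Step 5: integration.* Let $\ell$ be monotone and put $I=\int_{-2}^2\ell(\theta)\,d\theta$. If $k(\theta)=0$, then $\ell(\theta)\le\inf_G\ell\le I$.

Next consider the set of $\theta$ of type $m$ whose nearest observation is $Y_i$. It is empty unless $Y_i$ is counted by $T(m)$. For any window $W$ copying $m$, Step 4 bounds the Lebesgue integral of $\ell$ over this set by
$$2\int_0^{w_k}\ell(Z'+r/8)\,dr\le16\int_W\ell(\theta)\,d\theta.$$
Averaging over the $B(m)$ disjoint windows gives the bound $16I/B(m)$. Summing over $i$ and $m$ and using (5),
$$\int_{\{k(\theta)\ge1\}}\ell(\theta)\,d\theta\le32L^{-2/3}I.$$

The assumptions on $\pi$ bound $I$ by a constant times $\int\ell\,d\pi$. Hence, for every $h\ge0$ that vanishes on $(-t_n,t_n)$,
$$E_\ell(h)\le C_\pi\Big(\int h\,d\pi+L^{-2/3}\sup_{k(\theta)\ge1}h(\theta)\Big),$$
where $C_\pi$ depends only on $\pi$. Taking $h=1(|\theta|\ge t_n)$ gives the first assertion.

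For the second take $h=(|\theta|-t_n)_+$. Finite variance gives $\int h\,d\pi=o(1/t_n)$. A point with $k(\theta)\ge1$ is within distance one of an observation, so with high probability the supremum is at most $2\sqrt L$. Finally, $L^{-1/6}=o(1/t_n)$. □

**Theorem 3.3** *There is an absolute constant $K$ with the following property. Let the $Y_i$ be i.i.d. standard normal, and let $\pi$ have finite variance and a bounded, continuous, everywhere positive density. With high probability, for all $N\ge n$,*
$$\tau_n-\frac K{\tau_n}\le\overline E(\theta)\le\overline E_N(\theta)\le\tau_n+\frac K{\tau_n},\qquad\text{while}\qquad\overline E_{\rm ind}(\theta)\ge\max_iY_i.$$
*The same holds with $-\theta$ and $-Y_i$ in place of $\theta$ and $Y_i$.*

PROOF. For fixed $a>0$, the positive solution of $\varphi(t)=a\eta_n$ satisfies $t^2=\tau_n^2+O(1)$, and so $t=\tau_n+O(1/\tau_n)$. The upper bound now follows from Theorem 3.2.

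For the lower bound, let $\varphi(t)=C\eta_n$ and apply Theorem 3.1 to $A=[t-2/L,t]$. The posterior density outside $A$ tends to zero uniformly and $\pi$ has a finite mean. Hence $\overline E(\theta)\ge t-2/L$.

For the independent bound, put $y=\max_iY_i$ and $\alpha_i=|Y_i-y|+\delta$. Then $\prod_iU_{\alpha_i}(Y_i-\theta)$ is proportional to the indicator of $[y-\delta,y+\delta]$. Let $\delta\to0$. The arguments for $-\theta$ are symmetric. □

## 4 Application to Bayesian Robustness

Any method that bounds the posterior mean over the class must report at least $\overline E(\theta)$. Under the assumptions of Theorem 3.3, it can therefore gain at most $2K/\tau_n$ over the $n$-exchangeable bound, with high probability. One might hope to close the remaining gap by increasing $N$. For this class that has no effect.

**Theorem 4.1** *For all data, all $\pi$-integrable $g$ and all $N\ge n$, we have $\overline E_N(g)=\overline E_n(g)$.*

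PROOF. Fix $\alpha\in(0,\infty)^n$ and append $N-n$ coordinates equal to $R$. Every new term in the likelihood contains a factor at most $1/(2R)$, and its other factors are bounded. So the likelihood converges uniformly to $\ell_\alpha$ as $R\to\infty$, which gives $\overline E_N(g)\ge\overline E_n(g)$. The reverse inequality was noted in Section 2. □

The same obstruction is familiar for Pólya's theorem on forms with zeros; see Castle, Powers & Reznick (2011). The examples below show what it means here, and what happens to Shyamalkumar's first example as the sample grows.

**Example 1:** His first example has the uniform prior on $(-1,1)$ and asks for the posterior probability of $(0,1/2)$. For his two observations the range has endpoints $0$ and $2/3$.

Now let the data be i.i.d. from any bounded density that is bounded away from zero on $[-1,1]$. After a change of scale, Theorem 3.1 applies to a short interval inside $(0,1/2)$ and to another inside $(-1,0)$. So for large $n$, with probability at least $1-10/\log n$, the true infimum is $0$ and the true supremum is $1$. Symmetry, unimodality and a common shape do not prevent trivial bounds, even when the true model belongs to the class. □

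**Example 2:** The exactness he observed holds for every prior, every pair of observations and every $\pi$-integrable $g$. Let $n=2$, and put $h=|Y_1-Y_2|/2$ and $t=|\theta-(Y_1+Y_2)/2|$. The two distances are $|t-h|$ and $t+h$. Take $\alpha=(\alpha_1,\alpha_2)$ with $\alpha_1\le\alpha_2$.

If $\alpha_1<h$, let $f\propto U_{\alpha_1}+\epsilon U_{\alpha_2}$. The product $U_{\alpha_1}(Y_1-\theta)U_{\alpha_1}(Y_2-\theta)$ vanishes identically. So $\ell_f$ is proportional to $\ell_\alpha+O(\epsilon)$, uniformly in $\theta$.

If $\alpha_1\ge h$, then
$$\ell_\alpha\propto1(t\le\alpha_1-h)+1\big(t\le\min(\alpha_1+h,\alpha_2-h)\big).$$
Each indicator $1(t\le s)$ here is proportional to the likelihood of $U_{h+s}$.

In both cases $E_{\ell_\alpha}(g)\le\overline E(g)$. Hence $\overline E_N(g)=\overline E(g)$ for all $N\ge2$. □

**Example 3:** Exactness fails for three observations. Let $0<h\le1/8$, let the data be $(-h/2,\,0,\,1/2)$, and keep the uniform prior on $(-1,1)$. Put $A=(1/2+h,\,1/2+2h)$.

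For $\alpha=(2h,2,2)$, the likelihood on $(-1,1)$ is proportional to the number of observations within $2h$ of $\theta$. This gives $A$ probability $h/(12h)$. By Theorem 4.1,
$$\overline E_N(1_A)\ge1/12\qquad\text{for all }N\ge3.$$

Now take any symmetric unimodal $f$, and put $a=f(h)$ and $b=f(1/2)$. Then $\ell_f\le ab^2$ on $A$, $\ell_f\ge a^2b$ on $(0,h/2)$, and $\ell_f\ge b^3$ on $(h/2,1/2-h/2)$. By the inequality of arithmetic and geometric means,
$$\int_{-1}^1\ell_f\,d\theta\ge\frac h2\,a^2b+\Big(\frac12-h\Big)b^3\ge\sqrt{h(1-2h)}\;ab^2.$$
Therefore
$$\overline E(1_A)\le\sqrt{h/(1-2h)}\le2\sqrt h.$$

Finally, multiply the prior density on $A$ by $h^{-1/4}$ and renormalize. This multiplies all posterior odds of $A$ by $h^{-1/4}$. As $h\to0$, the true upper probability tends to $0$, while all the exchangeable bounds tend to $1$, uniformly in $N$. So the convergence theorem of Shyamalkumar (1996) cannot be extended to the class of his first example. □

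## References

Abraham, C. and Cadre, B. (2004). Asymptotic global robustness in Bayesian decision theory. *Ann. Statist.* **32**, 1341-1366.

Barndorff-Nielsen, O. and Sobel, M. (1966). On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* **11**, 249-269.

Bellec, P. C. and Fritz, T. (2024). Optimizing over iid distributions and the Beat the Average game. Preprint.

Castle, M., Powers, V. and Reznick, B. (2011). Pólya's theorem with zeros. *J. Symbolic Comput.* **46**, 1039-1048.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8**, 745-764.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14**, 68-87.

Freedman, D. and Diaconis, P. (1982). On inconsistent M-estimators. *Ann. Statist.* **10**, 454-461.

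Lavine, M. (1991). Sensitivity in Bayesian statistics: the prior and the likelihood. *J. Amer. Statist. Assoc.* **86**, 396-399.

Ogryczak, W. (1999). On the distribution approach to location problems. *Comput. Ind. Eng.* **37**, 595-612.

Owhadi, H., Scovel, C. and Sullivan, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Statist.* **9**, 1-79.

Shyamalkumar, N. D. (1996). Bayesian robustness with respect to the likelihood. Technical Report 96-23, Department of Statistics, Purdue University.

Sivaganesan, S. (1996). Asymptotics of some local and global robustness measures. In *Bayesian Robustness*, IMS Lecture Notes - Monograph Series **29**.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Zaytsev, A. and Bellec, P. C. (2026). Flag algebras and the exact largest probability of a linear inequality between iid random variables. arXiv:2611.29223.
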